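# What Is the Graph Worth? A Polynomial Characterisation of Sample Complexity for MDPs with Acyclic Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking (SMC) estimates a reachability probability in a Markov chain from a number of runs that does not depend on the size of the chain. For Markov decision processes (MDPs), the standard guarantees grow with the number of states, and knowledge of the graph is used to reduce the number of probabilities to be learnt. We ask how many runs a given graph actually requires.

We answer this, up to a polynomial, for every state graph in which no decision state lies on a cycle; chance states may form arbitrary cycles. The answer is one graph parameter, the *decision cut* κ. For κ ≥ 1, A ≥ 2 actions and precision ε ≤ 1/17, the worst-case number of runs lies between κ^{1/6}/(400ε²) and a fixed polynomial in κ, A and 1/ε. The upper bound involves neither the number of states, nor the length of runs, nor the smallest transition probability. Hence a family of such graphs admits size-independent SMC exactly when its decision cut is bounded. We also show that collapsing a fragment can remove transitions and yet turn a family with bounded sample complexity into one with unbounded sample complexity.

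## 1 Introduction

For a Markov chain, O(1/ε²) runs determine the probability of reaching a goal up to ε, however large the chain is. This is the main attraction of SMC. For an MDP we want the maximum over all strategies, and the usual model-based algorithms learn the transition probabilities one by one [2, 14].

*Structural improvements.* Meggendorfer, Weininger and Wienhöft [17] showed that a known graph saves many runs. They skip probabilities that the graph determines, merge states that have equal values for all probabilities, and collapse *fragments* whose interior is irrelevant. They also propose searching for the fragments that leave the fewest probabilities to estimate.

*The limit of such improvements.* This raises the question of how much can be saved at all. The number of remaining probabilities is only a proxy. The quantity of interest is the number of runs that the best algorithm needs on a given graph.

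*Our contribution* is to determine this number up to a polynomial for graphs with no decision state on a cycle. Colour the states 0 and 1 so that every 1-state reaches the goal through 1-states, and every 0-state reaches the sink through 0-states. The decision cut κ is the largest number of decision states that, in one such colouring, have successors of both colours.

*Firstly*, we give an algorithm that finds the value and a near-optimal strategy from poly(κ, A, 1/ε) runs (Sec. 4.1). It needs only runs from the initial state and an upper bound on κ.

*Secondly*, we show that on every such graph, every algorithm needs Ω(κ^{1/6}/ε²) runs in the worst case (Sec. 4.2). The key step uses Huang's sensitivity theorem for Boolean functions.

*Thirdly*, we show that counting probabilities can mislead in both directions (Sec. 5). There are graphs with κ = 1 on which the improvements of [17] leave arbitrarily many distributions to estimate. On the same graphs, collapsing one fragment makes κ arbitrarily large.

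*Relevance and scope.* Markov chains are the case κ = 0. Within our class of graphs, the result says exactly how far their size-independence extends. It has three limits.

- It allows unbounded runs and covers step-bounded properties after unrolling, but it does not cover decisions that can recur within a run.
- The lower bound is for the worst MDP with a given *state* graph. If the actions of a state are known to have different supports, the upper bound still holds, but the problem may be easier.
- The exponents of the two bounds are far apart, and we do not claim that the algorithm is practical.

## 2 Preliminaries

### 2.1 Topologies and Markov Decision Processes

A *topology* G is a finite directed graph on a set S of states. It has an initial state ŝ and two *terminals* without outgoing edges, the sink **0** and the goal **1**. The other states are divided into a set D of *decision states* and the *chance states*. We write Post(z) for the successors of z.

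Every non-terminal state is assumed to be reachable from ŝ and able to reach a terminal, and ŝ is assumed to be a chance state without incoming edges. Standard preprocessing achieves this. The following is a real restriction and is in force throughout.

**Assumption 1.** No decision state lies on a cycle of G.

Fix A ≥ 2. An *MDP on G* has one action in each chance state and at most A actions in each decision state. Action a in state z has a successor distribution P(z,a), and the supports of the actions of z have union Post(z).

A *run* starts in ŝ and almost surely ends in a terminal. It visits each decision state at most once. We write V^π(z) for the probability of reaching **1** from z under strategy π. The *value* is V* = max_π V^π(ŝ). It is attained by a memoryless deterministic (MD) strategy π*.

### 2.2 Statistical Model Checking

As in the evaluation of [17], we count runs.

> **Problem Statement: Sample Complexity of a Topology**
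>
> **Input:** A topology G, a precision ε, and runs of an unknown MDP on G. The algorithm sees every state visited and chooses actions adaptively.
>
> **Output:** A number within ε of V*, with probability at least 2/3.
>
> N_G(ε) is the least number of runs with which some algorithm achieves this for all MDPs on G.

*The standard bounds* are polynomial in the number of states. We use them as a subroutine, on small sets of states only.

**Fact 1 (Tabular learning, e.g. [3, 5]).** Consider an episodic MDP with m states, A actions, horizon h and total reward in [0,1]. Using a number of episodes and an amount of time polynomial in m, A, h and 1/α, one can compute a strategy whose value is, in expectation, within α of the optimum.

## 3 The Decision Cut

**Definition 1.** A *colouring* is a map σ: S → {0,1} such that every state z has a path to the terminal σ(z) on which all states have colour σ(z). It *splits* a decision state if that state has successors of both colours. The *decision cut* κ of G is the largest number of decision states split by one colouring.

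A decision state is *live* if some colouring splits it. We write ℓ for the largest number of live states on a path. Lemma 5 below shows that ℓ ≤ κ².

**Theorem 1.** There is a universal constant C such that, for every topology G satisfying Assumption 1 with κ ≥ 1, every A ≥ 2 and every 0 < ε ≤ 1/17,

$$\frac{\kappa^{1/6}}{400\,\varepsilon^2}\;\le\;N_G(\varepsilon)\;\le\;\Big(\frac{\kappa A}{\varepsilon}\Big)^{C}.$$

Colourings matter because they are the level sets of value functions. For U: S → [0,1] and s ∈ D, define the *spread*

$$\Delta_U(s)=\max_{t\in \mathrm{Post}(s)}U(t)-\min_{t\in \mathrm{Post}(s)}U(t).$$

A *G-chain* is a Markov chain on S that moves along edges of G and almost surely reaches a terminal from every state. We prove the next two lemmas in App. A.

**Lemma 1.** Let U(z) be the probability of reaching **1** from z in a G-chain. For every τ ∈ [0,1), the indicator of {U > τ} is a colouring. For uniformly random τ, it splits s with probability Δ_U(s). In particular, Σ_{s∈D} Δ_U(s) ≤ κ, and Δ_U vanishes on states that are not live.

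**Lemma 2.** Let κ ≥ 1 and η > 0. Every MDP on G has a set H of at most κℓ/η decision states such that every MD strategy agreeing with π* on H has value at least V* − η.

So only a few decisions matter. Which ones they are depends on the unknown probabilities.

*Remark 1.* Computing κ is NP-hard. Given an undirected graph without isolated vertices, create for each vertex a chance state with successors **0** and **1**. For each edge, create a decision state whose successors are its two endpoints, and connect ŝ to all decision states. Then κ is the size of a maximum cut. Our algorithm needs only an upper bound on κ.

> **Key Takeaway.** If no decision state lies on a cycle, the decision cut determines, up to a polynomial, how many runs a topology requires. The number of states and transitions does not enter.

## 4 Upper and Lower Bounds

### 4.1 A Small Cut Suffices

Fix a *default* action in each decision state. For a set K of live states, a *K-strategy* plays the default action outside K and is arbitrary on K. Let V_K be the best value of a K-strategy.

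Watching runs of K-strategies only on K, ŝ and the terminals yields an MDP M_K with |K| + 3 states and horizon at most ℓ + 1. One episode of M_K costs one run. Let J be the set of state-action pairs of K ∪ {ŝ}. For j ∈ J, let r_j be the largest probability with which a K-strategy plays j.

The algorithm enlarges K until V_K is close to V*. Adding all frequently visited states could make K grow exponentially with the depth. Adding only states whose control improves the value can get stuck, because an improvement may need many decisions at once. We let the graph select the candidates.

**Definition 2.** A *batch* consists of independent runs of K-strategies that are fixed before the batch is drawn. A pair (z,a) is *allowed* unless z is a decision state outside K and a is not its default. The *optimistic empirical MDP* M̂ has state set S and uses only allowed pairs:

- a pair that occurs in the batch has its empirical successor distribution;
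- a pair (z,a) that does not occur is replaced by a free choice of any state in Post(z).

We write U(z) for the maximal probability of reaching **1** from z in M̂.

Most transitions of M̂ may rest on a single observation, and we attach no confidence intervals to them. Still, U is the value function of a G-chain (App. B.1), so Lemma 1 applies to it. The next two lemmas, proved in App. B, bound U(ŝ) from both sides.

**Lemma 3.** Let π be a fixed MD strategy, and let D_π be the set of decision states outside K in which π does not play the default. For every batch,

$$V^\pi(\hat s)\le \mathbb E\Big[U(\hat s)+\sum_{s\in D_\pi}\Delta_U(s)\Big].$$

**Lemma 4.** Suppose that for each j ∈ J the batch contains n runs of a strategy that plays j with probability p_j. Then

$$\mathbb E[U(\hat s)]\le V_K+\sum_{j\in J}(r_j-p_j)+\sqrt{|J|^3/n}.$$

Thus, if some strategy is much better than V_K, the states it still needs to control have a large total spread in expectation. A random level set of U is therefore likely to split one of them, and it splits at most κ states altogether.

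**Algorithm 1.** The input is G, a bound k ≥ κ and ε. Set η = ε/20, T = ⌈k³/η²⌉ and K = ∅. Repeat T times:

1. For each j ∈ J, apply Fact 1 to M_K, with reward 1 for playing j and α = η/|J|. Call the resulting strategy π_j.
2. Draw a fresh batch with ⌈|J|³/η²⌉ runs of each π_j, and compute U.
3. Draw τ uniformly from [0,1). Add to K all decision states split by the indicator of {U > τ}.

Finally, apply Fact 1 to M_K, with reward 1 for reaching the goal and α = η, and return the resulting strategy.

**Theorem 2.** Under Assumption 1 and for k ≥ κ ≥ 1, Algorithm 1 returns a strategy of expected value at least V* − ε/4. With repetition, poly(k, A, 1/ε, log(1/δ)) runs yield, with probability at least 1 − δ, an ε-optimal strategy and an estimate within ε of V*. The computation is polynomial in these parameters, the size of G and the total length of the runs.

*Proof.* Take H from Lemma 2. Let π agree with π* on H and play the default elsewhere. Then V^π(ŝ) ≥ V* − η and D_π ⊆ H ∖ K.

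Condition on the history before a round. By Lemma 4 and the choice of parameters, E[U(ŝ)] ≤ V_K + 2η. By Lemmas 1 and 3, the expected number of elements of H newly added in this round is

$$\mathbb E\sum_{s\in H\setminus K}\Delta_U(s)\;\ge\;V^\pi(\hat s)-\mathbb E[U(\hat s)]\;\ge\;V^*-V_K-3\eta .$$

Over all rounds, at most |H| ≤ κℓ/η ≤ k³/η ≤ Tη elements of H are added. Since V_K never decreases, summing over the T rounds gives E[V_K] ≥ V* − 4η for the final K. The returned strategy therefore has expected value at least V* − 5η = V* − ε/4.

By Markov's inequality, it is ε/2-optimal with probability at least 1/2. Repeat the algorithm ⌈log₂(2/δ)⌉ times. Estimate the values of all returned strategies to within ε/4 by fresh runs, with total error probability δ/2. With probability at least 1 − δ, the strategy with the largest estimate is ε-optimal, and that estimate is within ε of V*.

Each round adds at most κ states, so |K| ≤ κT throughout. Hence the number of runs is polynomial as claimed. The function U is computed by linear programming. ∎

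### 4.2 A Large Cut Is Hard

A colouring with many split states does not directly give a hard MDP. A run must reach those states, and routing it there may destroy the colouring. Two arrangements avoid this conflict: split states on one monochromatic path, and split states that cannot reach each other. We prove in App. C:

**Lemma 5.** If ℓ ≥ 1, then some colouring has a monochromatic simple path from ŝ to a terminal that contains at least √ℓ split states. In particular, ℓ ≤ κ².

**Lemma 6.** Suppose a colouring splits k ≥ 1 decision states that either

(a) lie on a monochromatic simple path from ŝ to a terminal, or

(b) are pairwise unreachable from each other.

Then N_G(ε) ≥ √k/(400ε²) for all 0 < ε ≤ 1/17.

*Proof of Theorem 1.* The upper bound follows from Theorem 2.

For the lower bound, take a colouring with κ split states. By Assumption 1, reachability is a partial order on them, and its chains have at most ℓ elements. Grouping the states by the length of the longest chain ending in them gives an antichain of size at least κ/ℓ. Together with Lemma 5, this shows that Lemma 6 applies with some k ≥ max(κ/ℓ, √ℓ) ≥ κ^{1/3}. ∎

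## 5 Evaluation of Structural Improvements

We compare the decision cut with the improvements of [17] analytically, on one family of graphs.

*Example 1.* A job starts in a random one of W positions. It passes h decisions, each of which may advance it by one position. It must then survive one hazard for every remaining position.

Formally, the topology L_{h,W} has decision states (t,i) for 1 ≤ t ≤ h and 1 ≤ i < W + t. Its edges are as follows.

- The successors of ŝ are the states (1,i).
- The successors of (t,i) are (t+1,i) and (t+1,i+1).
- For 1 ≤ i ≤ W + h, the state y_i = (h+1,i) is a chance state with successors y_{i+1} and **0**, where y_{W+h+1} = **1**.

Suppose each decision state has two actions with full support. Working backwards, we can give each state any value strictly between the extreme values of its successors. So no two states are equivalent, and no action dominates another. A fragment with j decision states has 2^j internal strategies. The improvements of [17] therefore leave at least hW distributions to estimate.

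**Proposition 1.** The decision cut of L_{h,W} is h, so (hA/ε)^C runs suffice for every W and ε ≤ 1/17. The topology obtained by collapsing the fragment {y_1,…,y_{W+h}} has fewer edges, but requires at least √W/(400ε²) runs.

*Proof.* If y_i has colour 1, then so has y_{i+1}. Colours are thus non-decreasing along layer h + 1. Every non-terminal state shares its colour with a successor, so by induction the same holds along every layer. Hence at most one state per layer is split. Colouring exactly the first state of each layer 0 splits h states.

After the collapse, every state (h,i) has successors **0** and **1**. There are at least W such states, and they are pairwise unreachable. Lemma 6(b) applies. ∎

The collapse preserves the value of every MDP, but the new graph no longer records that the values of the y_i are ordered. This does not contradict the experiments of [17], which compare variants of one algorithm. It shows that minimising the number of probabilities is the wrong objective if the algorithm may be chosen too.

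## 6 Related Work and Extensions

The closest work is [17], whose question we follow, together with the never-worse relation [15] on which it builds. Both provide reductions that preserve the value exactly. Recent anytime-valid methods [14] sharpen the inference for each distribution, but still maintain a confidence set for every state-action pair. Cores [13] are subsets of states that no strategy is likely to leave. In Example 1 with a uniform start, every core has Ω(W) states, whereas the set H of Lemma 2 stays bounded.

Sparse sampling [12] is independent of the number of states, but it is exponential in the horizon and must restart from intermediate states. Lightweight scheduler sampling [16] works when good strategies are frequent. Lemma 2 gives a graph criterion for this: a uniformly random MD strategy is ε-optimal with probability at least A^{−κℓ/ε}. Theorem 2 replaces this exponential dependence by a polynomial one.

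General complexity measures for reinforcement learning include the decision-estimation coefficient [7], whose upper bounds also pay for estimating the model. The spanning capacity [10] describes a class of strategies rather than a graph. We know of no earlier characterisation in terms of the known graph.

Several of our tools are borrowed:

- The decision cut is a directed relative of the largest bond [6].
- The progress argument of Theorem 2 follows the classical proof that decision-tree depth is at most the product of the two certificate complexities [4].
- Lemma 2 uses the performance difference identity [11].
- Unbiasedness of an empirical finite-horizon model, completed with the true probabilities, appears in [21]. Lemma 3 uses a version for chance cycles.
- The testing argument of Lemma 6 is Paninski's [18].

*Decisions on cycles.* Without Assumption 1, the depth is no longer bounded in terms of κ. A birth-death chain of decision states has κ ≤ 2 and arbitrary depth. We leave the characterisation for such graphs open.

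## 7 Conclusion

When no decision can recur, the number of runs that a state graph requires is polynomially equivalent to its decision cut. This number can be far below what state merging and fragments suggest, because the graph also limits how many decisions can matter simultaneously.

Besides decisions on cycles, the main open questions are the correct exponents, in particular whether poly(κ, A)/ε² runs suffice, and a characterisation that takes the supports of individual actions into account.

## A Proofs for Sec. 3

*Proof of Lemma 1.* Along the chain, U is a bounded martingale. Suppose U(z) > τ and z has no path to **1** inside {U > τ}. Then the chain from z almost surely enters {U ≤ τ}. Optional stopping gives U(z) ≤ τ, a contradiction.

Likewise, suppose U(z) ≤ τ and z has no path to **0** inside {U ≤ τ}. Then the chain almost surely enters {U > τ}, which gives U(z) > τ. So the indicator is a colouring.

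It splits s exactly when min_{Post(s)} U ≤ τ < max_{Post(s)} U, and this interval has length Δ_U(s). The remaining claims follow by integrating over τ. ∎

*Proof of Lemma 2.* Let μ(s) be the probability that a run of π* visits s. Let H be the set of live states with μ(s) ≥ η/κ. A run visits at most ℓ live states, so |H| ≤ κℓ/η.

Let π be an MD strategy that agrees with π* on H. Summing the expected increments of V^π along a run of π* gives

$$V^*-V^\pi(\hat s)=\sum_{s\in D}\mu(s)\Big(\sum_t P(s,\pi^*(s))(t)\,V^\pi(t)-V^\pi(s)\Big).$$

The bracket vanishes on H and is at most Δ_{V^π}(s) elsewhere. By Lemma 1, only live states outside H contribute, and the sum is at most (η/κ)·κ = η. ∎

## B Proofs for Sec. 4.1

### B.1 The Function U Comes from a G-Chain

In M̂, every state has a path to a terminal: follow edges of G through unvisited states until a visited state or a terminal is met, and then follow a sampled run.

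Take an MD strategy of M̂ that is optimal from every state. Under it, all states with U > 0 reach **1** with positive probability. The set {U = 0} is closed under all moves of M̂. On this set, change the strategy to follow shortest paths to **0**. The values do not change, and the result is a G-chain.

### B.2 Empirical Chains with Cycles

Consider a Markov chain and a finite set C of states that it leaves almost surely. Let X(z,e) be the probability that, from z ∈ C, the first state outside C is e.

A *forest* picks one outgoing edge for each state of C without creating a cycle. A *weighted forest* is drawn with probability proportional to the product of the transition probabilities of its edges. A *walk* follows the chain until it leaves C. We use three classical facts.

- **(F1)** In a weighted forest, the path from z leaves C at e with probability X(z,e) [20].
- **(F2)** Take a weighted forest and an independent walk from a fixed state. At each state of C that the walk visits, replace the forest's edge by the edge on which the walk last left that state. The result is again a weighted forest. This is the stationarity of the tree-valued chain of [1], with all states outside C merged and the chain watched at that merged state.
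- **(F3)** Perform independent walks from fixed states, one after the other, and let x be their total edge counts. Given x, the last-exit edges form a forest on the visited states, with probability proportional to the product of the counts of its edges. Indeed, all outcomes with counts x are equally likely, and any ordering of the exits at each state occurs provided the last exits are acyclic ([19]; see also [8, Sec. 3]).

Fix the starting states of finitely many independent walks. Let Z ⊆ C be the set of states they visit. For z ∈ Z, let X̂(z,·) be the exit distribution of the empirical chain. For e ∉ C, let X̂(e,·) be the point mass at e.

**Lemma 7.**

(i) Given x, each walk that started in z exits according to X̂(z,·).

(ii) Using additional independent randomness, one can assign to every z ∈ C a state ρ(z) in Z or outside C such that E[X̂(ρ(z),·)] = X(z,·). There is a path from z to ρ(z) on which all states before the last are unvisited.

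*Proof.* By (F3), given x, the last exits form a weighted forest of the empirical chain on Z. By (F1), its path from z ∈ Z exits according to X̂(z,·).

(i) Perform the walk in question last. Then following last exits from its start leads to its own exit.

(ii) Draw an independent weighted forest F. Let ρ(z) be the first state on the path of F from z that lies in Z or outside C. Now overwrite F by the last exits of all walks, one walk after the other. By (F2) and (F1), the new path from z exits according to X(z,·). This path follows F up to ρ(z) and last exits from there on. Given x and F, it therefore exits according to X̂(ρ(z),·). Taking expectations proves the claim. ∎

Call the non-terminal strongly connected components of G *blocks*. By Assumption 1, a block is either a single decision state or a set of chance states.

We generate a batch block by block, in topological order. At each step, all runs waiting in the current block are advanced until they leave it. Since the strategies are fixed in advance, this yields the correct distribution. Given the past, the runs in a chance block are independent walks from known states. The same holds at a decision state outside K, where all runs play the default.

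### B.3 Proof of Lemma 3

We define a random exit kernel Y for each block.

- For a chance block, let Y(z,·) = X̂(ρ(z),·), as in Lemma 7(ii).
- For a decision state s, let Y(s,·) be the empirical distribution of (s,π(s)) if this pair occurs in the batch, and P(s,π(s)) otherwise.

Given everything generated for earlier blocks, the expectation of Y is the true exit kernel under π. For a decision state, this is seen by also conditioning on the actions that the runs choose there.

Let w be the probability of reaching **1** from ŝ under the kernels Y. It is a finite sum of products, each with at most one factor per block. Taking conditional expectations from the last block backwards gives E[w] = V^π(ŝ).

We now compare with U, for every outcome of the batch. Write YU(z) = Σ_e Y(z,e)U(e).

- In a chance block, U is harmonic for the empirical chain on the visited states, so YU(z) = U(ρ(z)). Unvisited states choose their successor freely, so U(ρ(z)) ≤ U(z).
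- At a decision state s ∉ D_π, the pair (s,π(s)) is allowed. Hence YU(s) ≤ U(s), whether or not it occurs in the batch.
- At s ∈ D_π, both YU(s) and U(s) lie between the extreme values of U on Post(s). Hence YU(s) ≤ U(s) + Δ_U(s).

Each decision state is met at most once, so w ≤ U(ŝ) + Σ_{s∈D_π} Δ_U(s). Take expectations. ∎

### B.4 Proof of Lemma 4

Let K⁺ = K ∪ {**0**, **1**}. For j ∈ J, let q_j be the true distribution of the next state in K⁺ after playing j and then default actions. Let n_j be the number of occurrences of j in the batch. If n_j > 0, let q̂_j be the corresponding distribution in M̂. It involves only pairs that occur in the batch.

**Claim.** If n_j > 0, then E[(q̂_j(t) − q_j(t))² | n_j] ≤ q_j(t)/n_j for every t ∈ K⁺.

*Proof of the claim.* Let j = (s,a). Condition on all blocks before s and on the actions chosen at s, and write m = n_j. Let g(z) be the true probability that, from z and under default actions, the first state in K⁺ is t. On K⁺, g is the indicator of t.

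Send a unit mass from j through M̂, block by block, freezing it when it reaches K⁺. Let ν be its current distribution, and write νg = Σ_z ν(z)g(z). At the end, νg = q̂_j(t). Let b(z) be the number of runs currently waiting at z.

We first show that

$$m\,\nu(z)\le b(z)\qquad\text{for all } z\notin K^+. \tag{1}$$

After the step from s, mν(z) counts the samples of j that moved to z, so (1) holds. Processing a state of K moves no mass and only increases b elsewhere. In any other block, the number of runs exiting at e is a function of the edge counts. By Lemma 7(i), it equals Σ_z b(z)X̂(z,e). This is at least m times the mass Σ_z ν(z)X̂(z,e) sent to e, so (1) is preserved.

Consider such a block, with edge counts x. Let run i enter it at z_i and exit at e_i. By Lemma 7(i), the increment of νg is

$$\mathbb E\Big[\sum_i\frac{\nu(z_i)}{b(z_i)}\big(g(e_i)-g(z_i)\big)\ \Big|\ \text{past},\,x\Big].$$

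Given the past, the summands are independent and centred. Put v(z) = Σ_e X(z,e)g(e)² − g(z)². By Jensen's inequality and (1), the increment has conditional mean zero and conditional variance at most

$$\sum_{z:\,b(z)>0}\frac{\nu(z)^2\,v(z)}{b(z)}\le\frac1m\sum_z\nu(z)\,v(z).$$

The last sum is the conditional expected increment of ν(g²).

After the first step, from s, the quantity νg has mean q_j(t) and variance (E[ν(g²)] − q_j(t)²)/m. The variances of all later increments telescope with this one. At the end, ν(g²) = νg, which has mean q_j(t). The total variance is therefore at most (q_j(t) − q_j(t)²)/m. ∎

Let d_j be the total variation distance between q̂_j and q_j, with d_j = 1 if n_j = 0. For n_j > 0, the claim and Cauchy–Schwarz give E[d_j² | n_j] ≤ (|K|+2)/(4n_j). Since |J| ≥ |K| + 1, in all cases

$$\mathbb E[d_j^2\mid n_j]\le \frac{|J|}{n_j+1}.$$

The count n_j dominates a binomial variable with parameters n and p_j. For p_j > 0, this gives E[1/(n_j+1)] ≤ 1/(np_j). Hence p_j E[d_j] ≤ √(|J|/n), and

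$$r_j\,\mathbb E[d_j]\le (r_j-p_j)+\sqrt{|J|/n}. \tag{2}$$

Finally, take an optimal MD strategy of M̂. At each state of K it uses an action, or the free choice that replaces an action. These actions define a K-strategy for the true MDP.

Couple the two processes, watched on K⁺, until they first disagree or a pair with n_j = 0 is played. The true process plays j with probability at most r_j, and the coupling then breaks with probability d_j. So U(ŝ) ≤ V_K + Σ_j r_j d_j for every outcome of the batch. Now apply (2). ∎

## C Proofs for Sec. 4.2

### C.1 Proof of Lemma 5

Huang's theorem [9] states the following. If the real multilinear polynomial representing f: {0,1}^ℓ → {0,1} has degree ℓ, then at some input there are at least √ℓ coordinates whose individual flip changes f. We construct such an f from G.

Let s_1,…,s_ℓ be live states that occur in this order on a path, and put s_{ℓ+1} = **1**. Call s_1,…,s_ℓ and the two terminals *roots*. By Assumption 1, no successor of s_j can reach s_i for i ≤ j.

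*Step 1: two disjoint paths.* We show that from each s_j, j ≤ ℓ, there are two simple paths that share only s_j and have no root in their interior. One ends in s_{j+1}, and the other in a different root.

Since s_j is live, it has two paths that share only s_j and lead to **0** and **1**. Cut each at the first root after s_j. Take any simple path γ from s_j to s_{j+1}; it has no root in its interior. Let u be the last state of γ that lies on one of the two paths. Continue that path from u along γ instead, choosing either path if u = s_j. It now ends in s_{j+1} and still shares only s_j with the other path.

Let a_j be the second state of the path to s_{j+1}, and b_j the second state of the other path.

*Step 2: full degree.* Give each non-root state z a distribution with support Post(z), and call the collection of these q. Let X_q(z,r) be the probability that r is the first root met from z. For x ∈ {0,1}^ℓ, let s_j move to a_j if x_j = 1 and to b_j otherwise.

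Let R(z) be the resulting probability of reaching **1**. Then

$$R(s_j)=R(b_j)+x_j\big(R(a_j)-R(b_j)\big),\qquad R(z)=\sum_{i=j+1}^{\ell+1}X_q(z,s_i)\,R(s_i)\quad\text{for } z\in\{a_j,b_j\}.$$

So R(s_j) is multilinear in x_j,…,x_ℓ. For j < ℓ, only the term i = j + 1 of the sum involves x_{j+1}. By induction, the coefficient of x_1⋯x_ℓ in R(s_1) is

$$\prod_{j=1}^{\ell}\big(X_q(a_j,s_{j+1})-X_q(b_j,s_{j+1})\big).$$

Each factor is a rational function of q. The j-th factor tends to 1 as q concentrates on the two paths of Step 1, so it is not identically zero. Hence the product is non-zero for some q.

*Step 3: fixing a forest.* Let F be a q-weighted forest on the non-root states. No s_j lies on a cycle, so for every x, F together with the edges chosen by x is a forest on all non-terminal states. Let f_F(x) ∈ {0,1} be the terminal that it reaches from s_1.

By (F1), R(s_1) = E[f_F(x)] for all x, where the distribution of F does not depend on x. Thus for some F, the function f_F has a non-zero coefficient at x_1⋯x_ℓ. By Huang's theorem, it has an input x with at least √ℓ sensitive coordinates.

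Fix this F and x, and colour each state by the terminal it reaches. If flipping x_j changes f_F, then s_j lies on the path from s_1, and a_j and b_j have different colours. So this path is monochromatic and contains at least √ℓ split states.

Finally, redirect the states of a simple path from ŝ to s_1 along that path. None of the states before s_1 is reachable from s_1. So the result is again a forest, and the colours of all states reachable from s_1 are unchanged. ∎

### C.2 Proof of Lemma 6

Let c_1,…,c_k be the split states, and put η = 17ε ≤ 1. We define an MDP M_θ for each θ ∈ {−1,1}^k and for θ = 0. At first we allow edges to have probability zero.

In all states other than the c_i, all actions coincide. Unless stated otherwise, they follow a shortest monochromatic path to a terminal. Each c_i has two actions, + and −; any further actions copy the second.

*Case (a).* The states on the given path follow that path. At c_i, action ± instead moves to a successor of the opposite colour with probability p(1 ± ηθ_i), where p = 1/(4k). A run that does so never returns to the path.

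If the path has colour 1, the value is (1−p)^k for θ = 0 and (1−p+pη)^k otherwise. If it has colour 0, the values are 1 − (1−p)^k and 1 − (1−p−pη)^k. In both cases the difference is at least kpη(1−2p)^{k−1} ≥ η/8.

*Case (b).* Take a tree of paths from ŝ whose leaves are the c_i. No inner state of the tree is reachable from any c_i. Choose probabilities on the tree so that each leaf is reached with probability 1/k.

At c_i, action ± moves to a successor of colour 1 with probability (1 ± ηθ_i)/2, and to one of colour 0 otherwise. The value is 1/2 for θ = 0 and (1+η)/2 otherwise.

In both cases the two values differ by more than 2ε. A correct algorithm therefore distinguishes M_0 from M_θ with uniformly random θ, with success probability at least 2/3 under each.

*Removing adaptivity.* Any run, whatever actions are chosen, can be simulated from one observation of the following kind.

- In case (a), the observation consists of 2k independent bits with means p(1 ± ηθ_i).
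- In case (b), it consists of a uniform index i and one bit with mean (1 + ηθ_i)/2. Action − uses the complement of this bit.

Let L_θ be the likelihood ratio of one observation relative to θ = 0. In the two cases respectively,

$$\mathbb E_0[L_\theta L_{\theta'}]=\prod_i\Big(1+\frac{p\,\eta^2\theta_i\theta_i'}{1-p}\Big)^2,\qquad \mathbb E_0[L_\theta L_{\theta'}]=1+\frac{\eta^2\langle\theta,\theta'\rangle}{k}.$$

Each is at most exp(cη²⟨θ,θ′⟩/k), with c = 2kp/(1−p) ≤ 1 in case (a) and c = 1 in case (b). For N observations, the χ²-divergence between the mixture over θ and the distribution for θ = 0 thus satisfies

$$1+\chi^2\le\cosh\big(cN\eta^2/k\big)^k\le\exp\big(N^2\eta^4/(2k)\big).$$

If N ≤ √k/(400ε²), then χ² < 0.3, and the total variation distance is at most √χ²/2 < 0.28. Distinguishing the two cases requires a distance of at least 1/3.

*Full supports.* To obtain MDPs on G, mix every distribution at each state z with weight ζ of the uniform distribution on Post(z). Runs of M_θ have at most |S| steps. So the values change by at most |S|ζ, and the distribution of N runs changes by at most N|S|ζ in total variation. Both strict inequalities above survive for small ζ > 0. All actions of a state now have the same support, so knowing the individual supports does not help the algorithm. ∎
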